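\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{Example}{Example}
\newcommand{\fD}{\mathrm{fD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Half-Normal Law for\\[4pt] Functional Records That Stand Until Broken}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip {\large\bf Abstract}
\end{center}

A depth ranks curves from central to outlying, and so allows one to count records in a functional time series. Mart\'inez-Hern\'andez and Genton stated that the number of upper records among $n$ curves of a symmetric functional random walk, divided by $\sqrt n$, has a half-normal limit. We show that this statement is false under its printed hypotheses, and that no random walk meets those hypotheses when the modified band depth or the extremal depth is used. We then give a short proof of a corrected statement. It assumes a translation invariant depth, innovations symmetric about zero, and that the latest upper record is always the only upper extreme curve. The last condition is a real restriction, but it includes the classical scalar theorem and some walks of crossing curves. The proof obtains all even moments in the limit from one finite sum. It uses no generating function, no Sparre Andersen formula and no Stirling approximation. We also show that the correction does not rescue the limits proposed for general $I(1)$ processes and for the unit root statistic.

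\medskip\noindent
{\bf Some key words:} Functional depth; Functional random walk; Half-normal distribution; Method of moments; Record curves.

\medskip\noindent
{\bf Short title}: Half-Normal Law for Functional Records

\section{Introduction}

When a whole curve is recorded each day or each year, it is natural to ask how often a new curve is more extreme than all its predecessors. The answer carries information about trends, and it can be obtained without fitting a model. To use it in a test, one needs the distribution of the number of such records under a random walk.

For scalar data this distribution is classical. If the steps are symmetric and continuous, the number of upper records does not depend on the step law, and after division by $\sqrt n$ it converges to $\sqrt2\,|Z|$, with $Z$ standard normal \citep{SA54,Feller71,MZ08}; see \citet{GMS17} for a survey. The usual proof starts from Sparre Andersen's formula for the probability of staying on one side of the origin. It passes to the generating function of the waiting time between records, extracts the exact law of the count, and then approximates that law. The first stage has several proofs, a recent one being that of \citet{KT26}. The shortest we know splits the path at its maximum and solves the resulting convolution equation \citep{DDG13,MMS20}.

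Curves have no canonical order. \citet{MG}, hereafter MG, rank them with a functional depth, such as the modified band depth (MBD) of \citet{LR09} or the extremal depth (ED) of \citet{NN16}. Their central result, Proposition 2, asserts the same half-normal limit for functional random walks, and their argument follows the scalar route just described. That proposition has a counterexample, so it cannot be proved as printed. We prove it with the mean of the innovations set to zero and with their assumption on ties replaced by a premise that their argument uses: a record stands until it is broken.

Our proof keeps the splitting identity of \citet{DDG13} but never solves it. In the expected number of $2m$-tuples of records, the identity removes every other summation index, and a single binomial coefficient is left. Even moments are all that a half-normal limit requires. Studying renewal counts through moments is an old idea \citep{DK57}, and we do not claim the moment values as new for scalar walks. They follow from the exact law in \citet{MZ08}, whose equation (8) contains the case $m=1$, and they also occur for Ewens--Pitman partitions \citep{Pitman06}. The simplification lies in reaching them directly and stopping there.

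This paper contributes: 1) a short proof of the half-normal law for walks symmetric about zero whose records stand until broken; 2) a proof that the hypotheses of MG are insufficient for general depths and are never met for MBD and ED; and 3) a proof that two further limits in MG fail even after the correction.

Sections \ref{Pre} and \ref{Def} fix the notation and define records. Section \ref{Num} states the limit law and examines the original hypotheses. Section \ref{Test} concerns the unit root test, and Section \ref{Dis} describes what remains open. The Appendix contains the proofs; that of the limit law comes first and does not depend on the others.

\section{Preliminaries}\label{Pre}

\subsection{Functional random walks}

Let $\mathcal H=L^2[0,1]$, with norm $\|\cdot\|$, and let $\lambda$ be Lebesgue measure. A functional random walk is a sequence $X_i=X_{i-1}+\varepsilon_i$, $i\ge1$, with i.i.d.\ innovations $\varepsilon_i$ in $\mathcal H$. It is \emph{symmetric about zero} if $\varepsilon_1$ and $-\varepsilon_1$ have the same law.

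\subsection{Depth for functional data}

A depth gives a curve $x$ a value $\fD(x;x_1,\ldots,x_t)$, which is small when $x$ is outlying in the sample. The limit law needs only the following property.

\begin{assumption}\label{Ainv}
The depth is measurable, does not depend on the order in which the sample is listed, and is unchanged when one function is added to $x$ and to all of $x_1,\ldots,x_t$.
\end{assumption}

MBD and ED satisfy this assumption, and both are also unchanged when all the curves change sign. MBD is the integral over $s$ of the proportion of the $\binom t2$ pairs of sample values at $s$ that enclose $x(s)$. If these values are distinct, the one of rank $r$ is enclosed by
\begin{equation}\label{bands}
t-1+(r-1)(t-r)
\end{equation}
pairs. ED compares the distributions of pointwise depths, beginning at the lowest level. We use one consequence of its definition: of two sample curves, the one that is the strict maximum or strict minimum of the sample on a set of larger measure has the smaller ED.

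\section{Definition of Functional Records}\label{Def}

\subsection{Classical records}

Among distinct real numbers $w_1,\ldots,w_t$, the last is an upper record if it is the largest. It then remains the largest until the next upper record. For curves ranked by depth this second fact is not automatic, because a new curve can change the ranking of the old ones.

\subsection{Records based on depth}

\begin{defi}\label{Drec}
In a sample $x_1,\ldots,x_t$ with $t\ge2$, a curve is \emph{extreme} if at most one other curve has strictly smaller depth. Let $T^u$ and $T^l$ be the measures of the sets where it lies above and below the deepest of the other curves, averaged over those curves if several tie. An extreme curve is \emph{upper extreme} if $T^u>T^l$ and \emph{lower extreme} otherwise. A lone curve counts as both. The curve $x_t$ is an \emph{upper (lower) record} if it is upper (lower) extreme in $x_1,\ldots,x_t$.
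\end{defi}

These are the records of MG. The averaging only settles ties for the deepest curve, which they leave unspecified. We write $N_n^u$ and $N_n^l$ for the numbers of upper and lower records among $X_1,\ldots,X_n$.

\section{Properties of the Number of Records}\label{Num}

\subsection{The half-normal law}

The Appendix of MG treats the latest upper and lower records as the extreme curves of the current sample. We make the upper half of this premise explicit.

\begin{assumption}[Records stand until broken]\label{Astand}
With probability one, for every $t$, the only upper extreme curve of $X_1,\ldots,X_t$ is the latest upper record up to time $t$.
\end{assumption}

\begin{Example}\label{Ex}\rm
Let $S_i$ be a real random walk with atomless steps, and let $\phi\in\mathcal H$ be positive. Assumption \ref{Astand} holds in the following two cases.
\begin{enumerate}
\item[(a)] $X_i=S_i\phi$, with MBD or ED. The choice $\phi\equiv1$ gives the classical records.
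\item[(b)] The depth is ED, and $X_i(s)=S_i\phi(s)$ on a fixed set of measure greater than $1/2$. Elsewhere the curves may cross freely.
\end{enumerate}
In both cases the extreme curves are those with the largest and the smallest $S_i$. For MBD this follows from \eqref{bands}. For ED these two curves are strict pointwise extremes on more than half of $[0,1]$, and no other curve is. The first lies above all the others on more than half of $[0,1]$ and the second lies below, so only the first is upper extreme.
\end{Example}

\begin{prop}\label{Main}
Let $\{X_i\}$ be a functional random walk that is symmetric about zero. Under Assumptions \ref{Ainv} and \ref{Astand}, for all integers $n,m\ge1$,
\begin{equation}\label{Mom}
\E\binom{N_n^u+2m-1}{2m}=\binom{n+m-1}{m}.
\end{equation}
Consequently $N_n^u/\sqrt n\overset{d}{\longrightarrow}G_1$ as $n\to\infty$, where $G_1=\sqrt2\,|Z|$ has density $g_1(u)=\pi^{-1/2}e^{-u^2/4}$, $u\ge0$.
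\end{prop}
The proof is in the Appendix.

\medskip
No moment condition is placed on the innovations. Symmetry about a nonzero mean would not suffice: in Example \ref{Ex}(a), steps uniform on $[1,2]$ give $N_n^u=n$.

\subsection{The original hypotheses}

Proposition 2 of MG claims the limit $G_1$ for innovations symmetric about their mean, under five assumptions that we label (M1)--(M5).

\begin{enumerate}
\item[(M1)] The curves have finite second moments.
\item[(M2)] The depth $\fD(\cdot\,;P)$ relative to such a law $P$ is nonconstant, is maximized exactly at the center when $P$ is centrally symmetric, and is nonincreasing along rays from a maximizer. It is invariant under the maps $x\mapsto\alpha x+z$, with $\alpha\ne0$ and $z\in\mathcal H$ \citep[see][]{GN17}. A sample is identified with its empirical law.
\item[(M3)] Among distinct constant curves, the two least deep are the largest and the smallest.
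\item[(M4)] At a record, $T^u\ne T^l$ almost surely.
\item[(M5)] Almost surely, if $X_t$ is a record and $t\ge3$, then $X_t$ and the latest upper and lower records before time $t$ are strictly less deep than every other curve of $X_1,\ldots,X_t$.
\end{enumerate}

\begin{prop}\label{Orig}
\begin{enumerate}
\item[(i)] There is a depth for which the random walk with standard Brownian innovations satisfies (M1)--(M5), and yet $N_n^u\le3$ for all $n$, almost surely.
\item[(ii)] If the depth is MBD or ED, no functional random walk satisfies (M5).
\end{enumerate}
\end{prop}
The proof is in the Appendix.

\medskip
The depth in part (i) is artificial, but it shows that no argument can derive the limit from (M1)--(M5), even for centered Gaussian innovations. Part (ii) shows that, for the two depths that MG use, replacing (M5) by Assumption \ref{Astand} loses no case and gains those of Example \ref{Ex}.

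\section{Consequences for the Functional Unit Root Test}\label{Test}

MG call $\{X_i\}$ an $I(1)$ process if $X_i-X_{i-1}=\sum_{j\ge0}\Phi_j(\varepsilon_{i-j})$, where the $\varepsilon_i$ are i.i.d.\ with positive definite covariance operator $C$, the operator norms satisfy $\sum_j j\|\Phi_j\|<\infty$, and $\Phi C\Phi^*\ne0$ for $\Phi=\sum_j\Phi_j$. Their Proposition 3 extends the limit $G_1$ to these processes. Their Corollary 1 assigns to $T_n=(N_n^u+N_n^l)/\sqrt n$ the limiting density $g_2(u)=\sqrt{2/\pi}\,u^2e^{-u^2/2}$, $u\ge0$. Proposition \ref{Orig}(i) contradicts both statements as printed, and Assumption \ref{Astand} repairs neither.

\begin{prop}\label{Unit}
\begin{enumerate}
\item[(i)] With MBD or ED, there is an $I(1)$ process with innovations symmetric about zero that satisfies Assumption \ref{Astand} and has $N_n^u/\sqrt n\overset{d}{\longrightarrow}G_1/2$.
\item[(ii)] Under the hypotheses of Proposition \ref{Main} together with (M2) and (M4), $\E T_n\to4/\sqrt\pi$, and $T_n$ does not converge to the law with density $g_2$.
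\end{enumerate}
\end{prop}
The proof is in the Appendix.

\medskip
A change of scale caused by correlated steps, as in part (i), is known for other scalar models \citep{LM20}.

\section{Discussion}\label{Dis}

For a walk symmetric about zero whose records stand until broken, the half-normal law follows from one convolution identity and a count of tuples. The probability of a record at a given time never has to be computed. Depth enters only as a rule for selecting a curve that ignores time labels and translations. The same proof therefore covers other such rules. For example, one may select the curve with the largest integral, provided that $\int_0^1\varepsilon_1(s)\,\mathrm ds$ is atomless.

We have not proved the original statement, which is false, and we do not determine the limit when Assumption \ref{Astand} fails. In particular, we make no claim about MBD or ED with Brownian innovations, a case simulated by MG. A calibration of the unit root test in that setting needs a further argument.

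\section*{Appendix: Proofs}

\noindent\textbf{Proof of Proposition \ref{Main}:}

\emph{Step 1: splitting at a record.} Let $\tau(a,b)$ be the index of the upper extreme curve of the block $X_a,\ldots,X_b$. For $a=1$, Assumption \ref{Astand} says that this curve is unique, and that deleting the last curve of the block leaves it unchanged unless it is the one deleted. By Assumption \ref{Ainv}, this is a property of the increments of the block. Every block, read forward or backward, has i.i.d.\ increments distributed as $\varepsilon_1$. Hence, almost surely, the property holds for every block and at both ends. For the same reason,
\[
u_{b-a}:=P\{\tau(a,b)=b\}=P\{\tau(a,b)=a\}
\]
depends only on $b-a$. Blocks that share at most an endpoint have independent values of $\tau$.

If $X_k$ is an upper record and $t\ge k$, then $\tau(1,t)\ge k$. Deleting $X_1,\ldots,X_{k-1}$ one at a time therefore gives
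\begin{equation}\label{Restart}
\tau(1,t)=\tau(k,t).
\end{equation}
Since $X_{\tau(1,t)}$ is an upper record, \eqref{Restart} shows that $\tau(1,t)=k$ if and only if $\tau(1,k)=k$ and $\tau(k,t)=k$. This event has probability $u_{k-1}u_{t-k}$. Summing over $k$ and shifting the indices, we get
\begin{equation}\label{Conv}
\sum_{k=a}^{b}u_{k-a}\,u_{b-k}=1,\qquad a\le b.
\end{equation}
Also by \eqref{Restart}, for $1=t_0\le t_1\le\cdots\le t_r$, the curves $X_{t_1},\ldots,X_{t_r}$ are all upper records if and only if $\tau(t_{i-1},t_i)=t_i$ for $i=1,\ldots,r$. This event has probability $\prod_{i=1}^r u_{t_i-t_{i-1}}$.

\smallskip
\emph{Step 2: counting tuples.} Write $N=N_n^u$. There are $\binom{N+2m-1}{2m}$ nondecreasing $2m$-tuples of upper record times in $\{1,\ldots,n\}$. Thus
\[
\E\binom{N+2m-1}{2m}
=\sum_{1\le t_1\le\cdots\le t_{2m}\le n}\ \prod_{i=1}^{2m}u_{t_i-t_{i-1}}
=\sum_{1\le t_2\le t_4\le\cdots\le t_{2m}\le n}1
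=\binom{n+m-1}{m},
\]
because, by \eqref{Conv}, summing each odd-indexed time between its two neighbors gives $1$. This is \eqref{Mom}.

\smallskip
\emph{Step 3: the limit.} For fixed $m$, \eqref{Mom} gives $\E\{N(N+1)\cdots(N+2m-1)\}\sim n^m(2m)!/m!$. Hence $\E N^{2m}=O(n^m)$, and Jensen's inequality gives $\E N^j=O(n^{j/2})=o(n^m)$ for $j<2m$. Therefore
\[
\E(N/\sqrt n)^{2m}\longrightarrow(2m)!/m!=\E(\sqrt2\,Z)^{2m}.
\]
Multiply $N/\sqrt n$ by an independent fair sign. Its odd moments then vanish, so all its moments converge to those of $\sqrt2\,Z$. Convergence of all moments to those of a normal law implies convergence in distribution \citep[Section 30]{Bill95}. Taking absolute values completes the proof. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{Orig}:}

(i) We build a depth that recognizes the two ends of the path and makes them deep. Let $Q(y)$ be the upper limit of the quadratic variations of $y$ along the dyadic partitions if $y$ has a continuous version, and $0$ otherwise. Then $Q(\alpha y)=\alpha^2Q(y)$.

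Let $P$ have finite support $F$ with at least two points. If $F$ lies on a line, call its two endpoints the \emph{poles}. If it does not, and exactly one pair $\{a,b\}\subset F$ maximizes $Q(a-b)$, call that pair the poles. When $P$ has poles $a,b$, put
\[
c_P=\frac{a+b}{2},\qquad |y|_P=\frac{\|y\|}{\|a-b\|}+\frac{\|\Pi y\|}{\delta}.
\]
Here $\Pi$ is the orthogonal projection onto $(a-b)^\perp$, and $\delta$ is the least nonzero value of $\|\Pi(x-c_P)\|$ over $x\in F$, with $\delta=\infty$ if there is none. For any other nondegenerate law $P$ of a curve $X$, put $c_P=\E X$ and $|y|_P=\|y\|/\E\|X-c_P\|$. Define
\[
\fD(x;P)=\frac{1}{1+|x-c_P|_P},
\]
and for a point mass let the depth be the indicator of the atom.

Since $|\cdot|_P$ is a norm, the depth has a unique maximizer and decreases along rays from it. A map $x\mapsto\alpha x+z$ sends poles to poles and $c_P$ to $\alpha c_P+z$, and it preserves $|x-c_P|_P$. In particular, if $P$ is symmetric about $z$, then $c_P=2z-c_P$, so $c_P=z$. This proves (M2). The poles have depth $2/3$. If $F$ lies on a line, its other points have larger depth, which proves (M3). Points of $F$ off the line through the poles have depth at most $1/2$.

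Now take $X_0=0$ and standard Brownian innovations, so that (M1) holds. Almost surely, $Q(X_j-X_i)=|j-i|$ for all $i,j$, by L\'evy's theorem on quadratic variation. Almost surely the innovations are linearly independent, so no three of the $X_i$ lie on a line. Hence the poles of $X_1,\ldots,X_t$ are $X_1$ and $X_t$, and all the other curves are strictly less deep. For $t\ge4$ there are at least two other curves, so $X_t$ is not a record. Thus $N_n^u\le3$.

Condition (M5) is void for $t\ge4$. At $t=3$ it is also void, since $X_1$ and $X_2$ are the latest records of the two kinds and no other curve remains. Finally, the records $X_2$ and $X_3$ are compared with $X_1$. The difference is a multiple of a Brownian motion, whose zero set is null and whose time above zero has the continuous arcsine law. This gives (M4).

\smallskip
(ii) If $\varepsilon_1=0$ almost surely, all depths tie and (M5) fails at $t=4$. Assume otherwise. Let $A$ be the set of $s$ where $\varepsilon_2,\varepsilon_3,\varepsilon_4$ have the same nonzero sign, and let $B$ be the set where their signs, in $\{-1,0,1\}$, are not all equal. Let $D$ be the event $\lambda(A)>2\lambda(B)$.

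Choose $g\ne0$ in the support of the law of $\sgn\varepsilon_1$ in $L^1[0,1]$; it takes values in $\{-1,0,1\}$. With positive probability the three sign functions all lie within $\|g\|_1/10$ of $g$. In that case $\lambda(A)\ge0.7\|g\|_1$ and $\lambda(B)\le0.3\|g\|_1$. So $P(D)>0$.

On $D$, for $t=3$ and $t=4$, the curves $X_1$ and $X_t$ are strictly less deep in $X_1,\ldots,X_t$ than the intermediate ones. Indeed, the values are strictly monotone in time on $A$, and they coincide outside $A\cup B$. For ED, the end curves are strict pointwise extremes on all of $A$, and the intermediate curves at most on $B$. For MBD, \eqref{bands} gives an intermediate curve a pointwise advantage of $1/3$ on $A$. Its disadvantage on $B$ is at most $1/2$, because a sample value is always enclosed by at least $t-1$ pairs. Its total advantage is at least $\lambda(A)/3-\lambda(B)/2>0$.

Hence $X_3$ and $X_4$ are records on $D$. At $t=4$, (M5) requires one of $X_1,X_2$ to be strictly deeper than $X_3$. It cannot be $X_1$, so $X_2$ is strictly deeper than $X_3$ almost surely on $D$. Now exchange $\varepsilon_2$ and $\varepsilon_4$. This preserves the law of the increments and the event $D$. It replaces $X_i$ by $X_1+X_4-X_{5-i}$ for $i\le4$, and so exchanges the depths of the second and third curves. The opposite strict inequality therefore also holds almost surely on $D$, a contradiction. \hfill$\Box$

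\bigskip
\noindent\textbf{Proof of Proposition \ref{Unit}:}

(i) Let the $\xi_i$ be i.i.d.\ with density $e^{-|x|}/2$, and let $S_i=\xi_1+\cdots+\xi_i$, with $S_0=0$. Write $\mathbf 1$ for the constant function and $\Pi_1$ for the orthogonal projection onto it. Take $\varepsilon_i=\xi_i\mathbf 1+\zeta_i$, where the $\zeta_i$ are i.i.d.\ centered Gaussian curves, independent of the $\xi_i$, with positive definite covariance on $\mathbf 1^\perp$. Then $X_i=(S_i+\xi_i)\mathbf 1$ is $I(1)$, with $\Phi_0=2\Pi_1$, $\Phi_1=-\Pi_1$ and the other $\Phi_j$ zero. Its curves are distinct constants, so its records are classical and Assumption \ref{Astand} holds.

For $c=1,2$, let $Y_i^c=S_{i-1}+c\,\xi_i$. Thus $Y_i^1=S_i$ and $X_i=Y_i^2\mathbf 1$. Let $K_n^c$ count the upper records of $Y_1^c,\ldots,Y_n^c$, and let $M_n^c=\max(0,Y_1^c,\ldots,Y_n^c)$. When $S$ reaches a new maximum its last step is positive, so
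\begin{equation}\label{Max}
0\le M_n^2-M_n^1\le\max_{i\le n}|\xi_i|=o_p(\sqrt n).
\end{equation}
The process $M^c$ jumps at time $t$ exactly when $c\,\xi_t>M_{t-1}^c-S_{t-1}$. This threshold is determined by the past, and it is nonnegative by \eqref{Max}. There are infinitely many jumps, since $\sup_i S_i=\infty$. By the lack of memory of the exponential tail, a standard device for ladder heights \citep[Chapter XII]{Feller71}, the jump sizes are i.i.d.\ exponential with mean $c$. From the first jump onward, the jump times are the upper record times. The strong law of large numbers thus gives $M_n^c/K_n^c\to c$ almost surely. With \eqref{Max}, and since $K_n^1/\sqrt n\overset{d}{\longrightarrow}G_1$ by Proposition \ref{Main}, we obtain $K_n^2/\sqrt n\overset{d}{\longrightarrow}G_1/2$.

\smallskip
(ii) By (M2) and (M4), the lower records of $\{X_i\}$ are the upper records of $\{-X_i\}$. So $N_n^l$ has the law of $N_n^u$. By \eqref{Mom}, $N_n^u/\sqrt n$ and $T_n$ are bounded in mean square, and hence uniformly integrable. It follows that $\E T_n\to2\,\E G_1=4/\sqrt\pi$, and that any limit law of $T_n$ has this mean. The density $g_2$ has mean $2\sqrt{2/\pi}$, which is smaller. \hfill$\Box$

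\end{document}
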